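# The Complexity of Block Selection for Sparse Variational Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-structured variational bounds for sparse Gaussian processes replace a dense log-determinant by a sum of block log-determinants, so their tightness depends on a partition of the $N$ observations. We ask how close any efficient selector can come to the best partition. First, we determine, up to a factor of two, how faithfully a weighted graph can represent this objective. The optimal distortion grows as $\kappa/\log\kappa$ in the conditioning parameter $\kappa$, against the previous bound $\kappa^2$. Second, we prove that under the exponential time hypothesis no polynomial-time selector approximates the optimal penalty within $N^{1/(\log\log N)^c}$. This holds even if the selector may enlarge the blocks by the same factor, and even for an additive kernel in two dimensions. Finally, we show that adding a low-rank term to the block-diagonal scaling removes the obstruction. For every kernel and any number of blocks, the rank of this term and the remaining gap can both be kept within a polylogarithmic factor of the gap of the best partition.

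## 1 Introduction

Exact Gaussian process (GP) regression requires factorizing a dense $N\times N$ matrix. Sparse variational inference avoids this by summarizing the data through inducing variables and maximizing a lower bound on the marginal likelihood (Titsias, 2009). The bound contains a penalty for the residual covariance that the inducing variables leave unexplained. Titsias (2025) and Bui et al. (2025) reduce this penalty with a diagonal rescaling of the conditional posterior, and Bui and Titsias (2025) reduce it further with a block-diagonal one.

Hoxha and Paulin (2026) observe that the blocks can be chosen. They give a geometric selector and prove it optimal for well-separated groups. They also bound the resulting gap by a graph cut, and use the graph partitioner METIS as a dense reference. This leaves a basic question: *is selecting blocks a graph-partitioning problem, and how well can it be solved at all?*

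For graphs, exact block sizes rule out any finite approximation factor unless P = NP (Andreev and Räcke, 2006). This difficulty disappears with slack: if the $B$ blocks may be twice as large, an $O(\sqrt{\log N\log B})$ approximation exists (Krauthgamer et al., 2009). We show that block selection behaves differently. It remains hard to an almost polynomial factor under almost polynomial slack (Theorem 1).

The closest lower bounds we know do not give this. Those of Svitkina and Fleischer (2011) concern submodular functions accessed through an oracle, whereas our matrix is explicit. Papp et al. (2023) prove almost polynomial hardness for hypergraph partitioning when the algorithm and the optimum obey the same size limit. For the edge-partition problem behind our instances, Amini et al. (2009) prove APX-hardness. Our soundness analysis adapts the argument of Manurangsi (2017) for Densest $k$-Subgraph. His reduction produces one good subset, while we need *every* observation to lie in a good block. We obtain this from local simulation, an idea from zero-knowledge proofs (Dwork et al., 1992; Kilian et al., 1997).

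We then enlarge the variational family to block-diagonal-plus-low-rank scalings and give a polylogarithmic guarantee for any number of blocks (Theorem 2). Bock and Andersen (2023) study low-rank corrections of a given preconditioner in the log-determinant divergence, and our last step follows their construction. Here the blocks must also be found.

## 2 Block Bounds

Fix the hyperparameters and inducing points. Let $\sigma^2$ be the noise variance and $\mathbf D=\mathbf K_{\mathbf{ff}}-\mathbf K_{\mathbf{fu}}\mathbf K_{\mathbf{uu}}^{-1}\mathbf K_{\mathbf{uf}}$ the residual covariance. Put
$$A=I+\sigma^{-2}\mathbf D,\qquad \kappa=\|A\|_2,$$
so that $I\preceq A\preceq\kappa I$. We write $|A|$ for the determinant, $A[S]$ for a principal submatrix, and $A/S$ for the Schur complement of $A[S]$.

With conditional covariance $\mathbf D^{1/2}\mathbf M\mathbf D^{1/2}$, the scaling $\mathbf M\succ0$ enters the variational bound only through $-\frac12\{\operatorname{tr}(A\mathbf M)-\log|\mathbf M|-N\}$ (Bui and Titsias, 2025). The dense optimum is $\mathbf M=A^{-1}$. The choice $\mathbf M=T^{-1}$ falls short of it by half the Stein loss
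$$\operatorname{St}(A,T)=\operatorname{tr}(T^{-1}A)-\log|T^{-1}A|-N.$$
This holds for the collapsed and uncollapsed bounds and for all responses.

For a partition $\mathcal P$, let $A_{\mathcal P}$ retain the diagonal blocks of $A$, and let $A_{\mathcal P}^\perp=A-A_{\mathcal P}$. The *penalty* and the *gap* are
$$J(\mathcal P)=\log|A_{\mathcal P}|,\qquad \mathcal E(\mathcal P)=J(\mathcal P)-\log|A|.$$
Every $T\succ0$ that is block diagonal for $\mathcal P$ satisfies
$$\operatorname{St}(A,T)=\mathcal E(\mathcal P)+\operatorname{St}(A_{\mathcal P},T),\tag{1}$$
so $T=A_{\mathcal P}$ is the best such choice. Let $J^\star$ and $\mathcal E^\star$ be the minima over partitions into $B=\lceil N/b\rceil$ blocks of size $b$, one of which may be shorter.

## 3 How Far Graph Cuts Go

For weights $w_{ij}\ge0$, let $\operatorname{cut}_w(\mathcal P)$ be the total weight of the pairs that $\mathcal P$ separates. The weights have *distortion* at most $\varrho$ if, after a common rescaling, $\operatorname{cut}_w\le\mathcal E\le\varrho\operatorname{cut}_w$ on all partitions. Proposition 1 of Hoxha and Paulin (2026) gives distortion $\kappa^2$ for the weights $\mathbf D_{ij}^2$. The squared entries of the matrix logarithm do better, and are nearly the best possible.

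**Proposition 1 (Optimal graph weights).** *Let $\kappa>1$ and $\psi(z)=(e^z-1-z)/z^2$. Every partition satisfies*
$$\psi(-\log\kappa)\,\|(\log A)^\perp_{\mathcal P}\|_F^2\le\mathcal E(\mathcal P)\le\psi(\log\kappa)\,\|(\log A)^\perp_{\mathcal P}\|_F^2 .$$
*Hence the weights $(\log A)_{ij}^2$ have distortion at most*
$$\varrho(\kappa)=\frac{\kappa-1-\log\kappa}{\log\kappa-1+1/\kappa}.$$
*For every $\varrho'<\varrho(\kappa)/2$, some $A$ with $I\preceq A\preceq\kappa I$ admits no weights of distortion $\varrho'$.*

The proof is in Appendix A.1. Since $\varrho(\kappa)\sim\kappa/\log\kappa$, graph partitioners come with useful guarantees when the residual is comparable to the noise. When $\kappa$ grows polynomially with $N$, every graph surrogate can be wrong by a polynomial factor. The next section shows that other algorithms cannot escape an almost polynomial loss.

## 4 Why Many Blocks Are Hard

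We assume the randomized exponential time hypothesis (ETH), in the form given by sparsification (Impagliazzo et al., 2001): no randomized algorithm decides 3-CNF formulas with $m$ clauses in time $2^{o(m)}$.

**Theorem 1 (Hardness with slack).** *There is a constant $c>0$ such that the following holds under ETH, with $\gamma=N^{1/(\log\log N)^c}$. No randomized polynomial-time algorithm, given $A$ and $b$, returns with probability at least $2/3$ a partition into blocks of size at most $\gamma b$ satisfying*
$$J(\mathcal P)\le\gamma J^\star.$$
*The same is true for $\mathcal E(\mathcal P)\le\gamma\mathcal E^\star$. Both statements hold with $\sigma^2=1$ and $\kappa=O(N)$ in each of the following settings:*

*(i) the inputs are distinct points of $\mathbb Z^2$ and $\mathbf D_{ij}=\mathbf 1\{x_{i1}=x_{j1}\}+\mathbf 1\{x_{i2}=x_{j2}\}$;*

*(ii) the kernel is RBF, there is one inducing point, and the input dimension is unrestricted.*

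Setting (i) is an additive kernel, or equivalently a model with two crossed random effects. Hardness for $J$ is the stronger statement, because it does not rely on cancellation against $\log|A|$.

**The construction.** In setting (i), observations are edges of a bipartite graph. Up to a logarithm, the penalty of a block is the number of vertices it touches. Our vertices are partial assignments to a constraint system, and our edges are pairs of compatible partial assignments. The edges consistent with one solution touch few vertices and so form a cheap block.

To cover all edges, we split each variable into random shares. One satisfying assignment then generates many solutions, whose marginals on the relevant sets of bits can be computed without knowing that assignment. We draw the edges from these marginals. If the formula is satisfiable, cheap blocks cover every edge. If it is not, every block is expensive for its size. Appendices A.2–A.4 give the proof.

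## 5 Corrected Blocks

**Why conditioning helps.** Suppose a latent factor is shared by only two optimal blocks, and an early approximate cut scatters the observations that depend on it. Recursing on principal submatrices pays for this factor again in every branch. We instead pass a Schur complement to one child, so that dependence paid for at one cut is removed from that child's problem. A low-rank term at the end restores the directions that were removed.

> **Algorithm 1: Conditioned Splitting with Low-Rank Correction**
>
> **Require:** $A$, block size $b$, slack $\varepsilon\in(0,1/2]$.
>
> 1. **Root.** Start with one node containing all indices, with matrix $A$.
> 2. **Cut.** If a node $U$ has more than $(1+\varepsilon)b$ indices, apply Lemma 4 to its matrix $A_U$ with balance $\varepsilon/(1+\varepsilon)$. This gives a set $S\subset U$.
> 3. **Condition.** Replace $U$ by the node $S$ with matrix $A_U[S]$ and the node $U\setminus S$ with matrix $A_U/S$. Repeat steps 2–3 while possible.
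> 4. **Blocks.** Let $\mathcal P$ be the set of final nodes and $T$ the direct sum of their matrices.
> 5. **Correction.** Diagonalize $T^{-1/2}AT^{-1/2}=\sum_i\mu_iq_iq_i^\top$ and set $R=\sum_{\mu_i>3}(\mu_i-1)\,T^{1/2}q_iq_i^\top T^{1/2}$.
>
> **Return** $\mathcal P$ and the scaling $\mathbf M=(T+R)^{-1}$.

We measure its running time in real arithmetic, treating eigendecompositions and elementary functions as exact.

**Theorem 2 (Polylogarithmic guarantee for any number of blocks).** *Fix $\varepsilon$, let $N\ge2$, and put $\Xi=C_\varepsilon\log(\kappa N)(\log N)^{3/2}\log(2B)$ for a suitable constant $C_\varepsilon$. Algorithm 1 runs in expected polynomial time and returns blocks of size at most $(1+\varepsilon)b$. For every block-diagonal $T^\star\succeq I$ whose blocks, on any partition, have size at most $b$, and every $R^\star\succeq0$,*
$$\operatorname{St}(A,T+R)+\operatorname{rank}R\le\Xi\,\bigl[\operatorname{St}(A,T^\star+R^\star)+\operatorname{rank}(R^\star)\log\kappa\bigr].\tag{2}$$
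*In particular, the left-hand side is at most $\Xi\,\mathcal E^\star$. Without the correction, $\mathcal E(\mathcal P)\le\Xi B\,\mathcal E^\star$.*

No assumption is made on the kernel, inputs or inducing points. On the instances of Theorem 1, $\Xi$ is polylogarithmic in $N$. Under ETH, a polynomial-time method therefore cannot achieve (2) with $R=0$, nor replace the factor $B$ by a polylogarithm. Appendices A.5–A.7 give the proof.

**Evaluating the bound.** By Woodbury's identity, $\mathbf M=T^{-1}-VV^\top$, where $V$ has $\operatorname{rank}R$ columns. The determinant $|\mathbf M|$ needs only the block factorizations and one determinant of that order. The remaining new term, $\operatorname{tr}(V^\top AV)$, is linear in the entries of $A$, so sampling pairs of blocks estimates it without bias.

## 6 Conclusion

Block selection agrees with graph partitioning up to a distortion of order $\kappa/\log\kappa$, and no better in general. With many blocks it is hard to approximate within an almost polynomial factor, even with generous slack. The hardness comes from insisting on a purely block-diagonal scaling, since a low-rank correction restores a polylogarithmic guarantee.

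**Limitations.** Theorem 1 is a conditional worst-case result. It does not conflict with the success of geometric selectors on real data, and it does not exclude a factor $N^\alpha$ for small fixed $\alpha>0$. Algorithm 1 uses the dense residual and semidefinite programming, so it establishes tractability and is not a scalable selector. Its rank bound is informative only when $\mathcal E^\star\ll N/\Xi$. All results concern fixed hyperparameters, and we report no experiments.

### AI Use Statement

This paper, including its proofs, was produced by an AI system. It has not been refereed or machine-checked.

## A Proofs

### A.1 Proof of Proposition 1

Put $L=\log\kappa$. Let $I\preceq T\preceq\kappa I$, and let $(e^{\lambda_i},p_i)$ and $(e^{\eta_j},q_j)$ be orthonormal eigenpairs of $A$ and $T$. With $z_{ij}=\lambda_i-\eta_j\in[-L,L]$,
$$\operatorname{St}(A,T)=\sum_{i,j}\langle p_i,q_j\rangle^2z_{ij}^2\,\psi(z_{ij}),\qquad\|\log A-\log T\|_F^2=\sum_{i,j}\langle p_i,q_j\rangle^2z_{ij}^2 .$$
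The function $\psi(z)=\int_0^1(1-t)e^{tz}\,dt$ is increasing. For the upper bound, take $T=\exp((\log A)_{\mathcal P})$ and use (1). For the lower bound, take $T=A_{\mathcal P}$. Its logarithm is block diagonal, so $\|\log A-\log T\|_F\ge\|(\log A)^\perp_{\mathcal P}\|_F$.

For optimality, let $N$ be even and $A=I+(\kappa-1)\mathbf 1\mathbf 1^\top/N$. Suppose $\operatorname{cut}_w\le\mathcal E\le\varrho'\operatorname{cut}_w$, and let $W$ be the total weight. A random bisection cuts at least $W/2$ on average, and all bisections have the same gap. Hence
$$W/2\le L+2\log\frac{1+1/\kappa}{2}\le L-1+1/\kappa.$$
The partition into singletons gives $\varrho'W\ge N\log(1+(\kappa-1)/N)-L$, which tends to $\kappa-1-L$. For large $N$ this excludes any fixed $\varrho'<\varrho(\kappa)/2$. ∎

### A.2 Hiding a Satisfying Assignment

We use the near-linear PCP theorem (Dinur, 2007) with degree reduction (Papadimitriou and Yannakakis, 1991). In polynomial time it maps a 3-CNF formula with $m$ clauses to a formula $\varphi$ with $m\operatorname{polylog}m$ clauses. Each clause has at most three distinct variables, and each variable occurs $O(1)$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a constant fraction of the clauses of $\varphi$. By taking disjoint copies, we may assume $\varphi$ has at least $m$ clauses.

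**Lemma 1 (Simulated marginals).** *There are constants $\epsilon,d,c_0>0$ and a polynomial-time map with the following properties. For large $m$, it sends a 3-CNF formula with $m$ clauses to a constraint system $\Psi$ on $n$ bits, where $m\le n\le m(\log m)^{c_0}$, together with at most $n$ sets $\mathcal N_v$ of $O(1)$ bits each. Each constraint involves three to six bits, and each bit lies in at most $d$ constraints.*

*Call a set $W$ of bits safe if $|W\cap\mathcal N_v|\le10$ for all $v$. For safe $W$, a distribution $\pi_W$ on $\{0,1\}^W$ is computable in time $2^{O(|W|)}\operatorname{poly}(n)$, and:*

*(i) each assignment in its support has probability at least $2^{-n}$ and satisfies all constraints contained in $W$;*

*(ii) if the formula is satisfiable, there is a random solution $z$ of $\Psi$ with $z_W\sim\pi_W$ for every safe $W$;*

*(iii) otherwise, every assignment violates at least $\epsilon n$ constraints of $\Psi$.*

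*Proof.* Sums of bits are taken modulo two. For an absolute $h\in(0,1]$, there are arbitrarily large cubic graphs in which every set $U$ of at most half the vertices has edge boundary $|\partial U|\ge h|U|$. Fix $K=\lceil20/h\rceil+1$ and one such graph $H$ with at least $K^3$ vertices.

**The system.** Replace each variable of $\varphi$ by the sum of $K$ bits, its *shares*. The indicator that a clause is violated is a product of at most three variables or their complements. Absorb each complementation into the first share and expand. This gives a sum of at most $K^3$ terms, each depending on one share of each variable of the clause.

Give each clause $C$ its own copy $H_C$ of $H$. Place its terms at distinct vertices as *charges* $\chi_i$, and give the other vertices charge zero. Add a bit $r_e$ for each edge, and impose the Tseitin constraints
$$\sum_{e\ni i}r_e=\chi_i\qquad\text{for every vertex }i\text{ of }H_C .$$
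On a connected graph, such equations are solvable in the edge bits exactly when the charges sum to zero. Thus each violated clause forces a violated constraint. Since $n$ is proportional to the number of clauses of $\varphi$, this proves (iii). The arity and degree bounds are immediate. Let $\mathcal N_v$ consist of the shares of the variable $v$ and the edge bits of all clauses containing $v$.

**The marginals.** Let $W$ be safe, and let $F_C$ be its set of edges in $H_C$, so $|F_C|\le10$. Call all components of $H_C-F_C$ except a largest one *small*. By expansion, the small components contain at most $2|F_C|/h$ vertices in total. In particular, every isolated vertex is a small component.

Call a share *exposed* if it lies in $W$ or occurs in a charge of a small component. Each variable has at most $(2/h)|W\cap\mathcal N_v|<K$ exposed shares, and there are $O(|W|)$ exposed shares overall.

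To define $\pi_W$, draw the exposed shares independently and uniformly. Then, independently for each $C$, draw the bits of $F_C$ uniformly subject to
$$\sum_{e\in\partial U}r_e=\sum_{i\in U}\chi_i\qquad\text{for every small component }U,\tag{3}$$
and keep the bits in $W$. The system (3) is solvable, because one charge in the largest component can be changed to make the total zero. Enumeration computes $\pi_W$ in the stated time. The draw uses at most $n$ fair bits. A constraint contained in $W$ belongs to an isolated vertex, so it is one of the equations (3). This proves (i).

For (ii), fix a satisfying assignment of $\varphi$. Draw the shares uniformly subject to their sums, and then draw the edge bits uniformly among solutions. The exposed shares are independent and uniform, because each variable has an unexposed share. Given all shares, the bits of $F_C$ are uniform among the assignments that extend to a solution on $H_C$, independently over $C$. These are the assignments satisfying the equation in (3) for every component. The equation for the largest component follows from the others, since the total charge is zero. Hence $z_W\sim\pi_W$. ∎

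### A.3 Compatible Views

A *view* is a partial assignment $u\in\{0,1,*\}^n$, and $|u|$ is the number of bits it assigns. For $p\in(0,1)$, give it weight $\omega(u)=p^{|u|}(1-p)^{n-|u|}$. Write $u\sim v$ if two views agree on their common bits and their union violates no constraint that it fully assigns. The next lemma is a weighted form of the biclique count of Manurangsi (2017).

**Lemma 2 (Sparsity).** *In case (iii) of Lemma 1, let $t=\lceil48d/(\epsilon p^5)\rceil$ and $\rho=e^{-n/t^2}$. For all sets $U,V$ of views,*
$$\sum_{u\in U,\ v\in V,\ u\sim v}\omega(u)\omega(v)\le\rho\,\bigl(\omega(U)\omega(V)\bigr)^{1-1/t}.$$

*Proof.* A *biclique* is a tuple $(u_1,\dots,u_t;v_1,\dots,v_t)$, repetitions allowed, with $u_a\sim v_{a'}$ for all $a,a'$. Its weight is the product of its $2t$ weights. Its *type* records, for each bit $i$, the sets $\mathcal A_i,\mathcal B_i\subseteq\{0,1\}$ of values assigned on the left and on the right. There are at most $16^n$ types.

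Fix a type that occurs. Let $\mathcal L$ and $\mathcal R$ be the sets of views appearing on the left and on the right in bicliques of that type. Then
$$\omega(\mathcal L)\omega(\mathcal R)\le\prod_i(1-p+p|\mathcal A_i|)(1-p+p|\mathcal B_i|).\tag{4}$$
Call $i$ *agreed* if $\mathcal A_i$ and $\mathcal B_i$ are both nonempty. They are then the same singleton, and the factor for $i$ equals one. Every other factor is at most $1-p^2$. If at least $\epsilon n/(2d)$ bits are not agreed, we obtain
$$\omega(\mathcal L)\omega(\mathcal R)\le(1-p^5)^{\epsilon n/(12d)}.\tag{5}$$

Otherwise, extend the agreed values to a full assignment. It violates at least $\epsilon n/2$ constraints that involve only agreed bits, and at least $\epsilon n/(12d)$ of these can be chosen pairwise disjoint. A view in $\mathcal L$ cannot assign all bits other than the last of such a constraint, because some right view in its biclique assigns the last one. Each chosen constraint therefore improves (4) by a factor of at most $1-p^5$, and (5) holds again.

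The total weight of bicliques is thus at most $16^ne^{-tp^5\epsilon n/(12d)}\le e^{-n}$. Now let $q$ be the probability that $u\sim v$ when $u$ and $v$ are drawn independently from $U$ and $V$ in proportion to $\omega$. By two applications of Jensen's inequality, $t$ independent draws from each side form a biclique with probability at least $q^{t^2}$. Hence $q^{t^2}(\omega(U)\omega(V))^t\le e^{-n}$, which rearranges to the claim. ∎

### A.4 Proof of Theorem 1

Since $\log|A|\ge0$, the inequality $\mathcal E(\mathcal P)\le\gamma\mathcal E^\star$ implies $J(\mathcal P)\le\gamma J^\star$. It suffices to treat $J$.

**Penalties count vertices.** In setting (i), $\mathbf D=\Phi\Phi^\top$, where $\Phi$ is the edge–vertex incidence matrix of a bipartite graph with $N$ edges. If a set $S$ of edges touches $\nu(S)$ vertices, then
$$\nu(S)/3\le\log|A[S]|\le\nu(S)\log(1+N).\tag{6}$$
The upper bound is Hadamard's inequality for $I+\Phi_S^\top\Phi_S$. For the lower bound, $S$ contains a forest with at least $\nu(S)/2$ edges. Its rows in $\Phi$ are linearly independent, so each of its subsets gives a principal minor of $\mathbf D$ that is a positive integer. Since $|A[S]|$ is the sum of all principal minors of $\mathbf D[S]$, it is at least $2^{\nu(S)/2}$. Write $\nu(\mathcal P)$ for the sum of $\nu$ over the blocks.

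**Parameters.** Apply Lemma 1, and put
$$\ell=\lceil n/(\log n)^{c_0+1}\rceil,\qquad p=\ell/n,\qquad k=\binom n\ell,\qquad b=k^2 .$$
Take $\rho=e^{-\Theta(p^{10}n)}$ from Lemma 2, and let $\Gamma=\rho^{-1/4}$. Throughout, $n$ is large.

Let $\theta$ be the probability that two independent uniform $\ell$-sets have a safe union. To bound it, first draw two sets by including each bit with probability $2p$. Their union violates the condition for a given $\mathcal N_v$ with probability $O(p^{11})$. These conditions are decreasing events, so by Harris's inequality the union is safe with probability $e^{-O(p^{11}n)}$.

Both sets have at least $\ell$ elements except with probability $2e^{-pn/4}$. Passing to uniform $\ell$-subsets preserves safety. Since $p\to0$,
$$\theta\ge e^{-O(p^{11}n)}-2e^{-pn/4}=\rho^{o(1)}.$$
Every polynomial in $n$ is also $\rho^{-o(1)}$.

**The instance.** Each side of the graph is a copy of the set of views with $|u|=\ell$. If $u$ and $v$ agree on common bits and their combined domain $W$ is safe, put $\pi(u,v)=\pi_W(u\cup v)$. Otherwise put $\pi(u,v)=0$. These numbers sum to $\theta k^2$.

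Group the pairs with $\pi>0$ into the classes $2^{-j}\le\pi<2^{1-j}$, for $0\le j\le n$. The edges are the pairs in a class $j$ of largest total mass. By Lemma 1(i), every edge has $u\sim v$. Their number satisfies
$$\frac{2^{j-1}\theta k^2}{n+1}\le N\le(2^\ell k)^2=e^{O(pn\log(1/p))}=2^{o(m)}.\tag{7}$$
In particular, $N\to\infty$ and $N\le e^n$. The construction also takes time $2^{o(m)}$. With $c=10c_0+11$,
$$\log\gamma\le n/(\log n)^c\le\log\Gamma .$$

**Satisfiable case.** Draw $2n2^j$ independent solutions from Lemma 1(ii). Each is consistent with a given edge with probability at least $2^{-j}$. The probability that some edge is missed is at most $Ne^{-2n}<1$, so some draw covers all edges.

Assign each edge to a solution consistent with it. Each resulting group has at most $k^2=b$ edges and touches at most $2k$ vertices. List the edges group by group, and cut the list into blocks of size $b$. Each group meets at most two blocks, so $\nu(\mathcal P)\le8n2^jk$. By (6), $J^\star\le16n^22^jk$. The hypothetical algorithm therefore returns, with probability at least $2/3$, blocks of size at most $\Gamma b$ with
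$$\nu(\mathcal P)\le48\,\Gamma n^22^jk .\tag{8}$$

**Unsatisfiable case.** All vertices have the same weight $\omega_0$. The number $k\omega_0$ is the largest probability of a binomial distribution, so it lies in $[1/(n+1),1]$.

Consider a block with $\eta k^2$ edges, where $\eta\le\Gamma$, that touches $\xi k$ vertices. Put $\rho'=(n+1)^2\rho\le1$. Lemma 2 gives
$$\eta\le\rho'\xi^{2-2/t}\le\rho'\max(\xi,\xi^2).$$
In either case $\xi\ge\eta/\sqrt{\Gamma\rho'}$. Summing over blocks and using (7), every partition into blocks of size at most $\Gamma b$ has
$$\nu(\mathcal P)\ge\frac N{k\sqrt{\Gamma\rho'}}\ge\frac{\theta\rho^{-3/8}}{2(n+1)^2}\,2^jk=\rho^{-1/8+o(1)}\,\Gamma\,2^jk .$$
This exceeds (8) by a factor tending to infinity. Checking the block sizes and $\nu(\mathcal P)$ thus decides satisfiability in time $2^{o(m)}$, contradicting ETH.

**The RBF kernel.** Use the rows $\phi_i$ of $\Phi$ as inputs, the kernel $\lambda\exp(-\|x-x'\|^2/(2\lambda))$ with $\lambda=N^3$, and one inducing point at the origin. The residual entries are
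$$\lambda e^{-2/\lambda}\bigl(e^{\langle\phi_i,\phi_j\rangle/\lambda}-1\bigr)=\langle\phi_i,\phi_j\rangle+O(N^{-3}).$$
The matrix changes by $O(N^{-2})$ in operator norm. Every $J(\mathcal P)$, which is at least $\log3$, therefore changes by $O(1/N)$. The same argument applies with the constant in (8) doubled. ∎

### A.5 Rescaled Graphs

Algorithm 1 needs a routine for a single balanced cut. We build one from a family of graphs, indexed by diagonal rescalings of $A$. Laplacian Hessians of this kind are familiar from radial isotropic scaling (Jambulapati et al., 2025).

Write $\mathcal E(S)$, or $\mathcal E_A(S)$, for the gap of $\{S,S^c\}$. For $h\in\mathbb R^N$ and $i\ne j$, define
$$A_h=e^{\operatorname{diag}(h)/2}Ae^{\operatorname{diag}(h)/2},\qquad G(h)=(I+A_h)^{-1},\qquad w_{ij}(h)=\int_{\mathbb R}G(h+s\mathbf 1)_{ij}^2\,ds .$$
The integrand is rational in $e^s$, so the weights are computable from an eigendecomposition of $A_h$. Rescaling does not change any gap. For $x\in[0,1]^N$, let
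$$S_\tau=\{i:x_i>\tau\},\qquad \bar{\mathcal E}=\int_0^1\mathcal E(S_\tau)\,d\tau .$$
Finally, put $\Lambda=2\log(2N^2(1+\kappa)^4)$ and $\beta=2\Lambda(1+\log2N)$.

**Lemma 3 (Graph minorants).** *(i) For all $h$ and $S$, $\operatorname{cut}_{w(h)}(S)\le\mathcal E(S)/2$.*

*(ii) Suppose unequal coordinates of $x$ differ by at least $1/(2N)$. Draw $t$ with density $\min(1,\Lambda/|t|)/\beta$ on $|t|\le2N\Lambda$. With probability at least $1/(2\beta)$,*
$$V(t):=\sum_{i<j}w_{ij}(tx)|x_i-x_j|\ge\bar{\mathcal E}/(4\beta).$$

*Proof.* With $X=\operatorname{diag}(x)$, differentiation gives
$$\tfrac d{dt}G(h+tx)=GXG-\tfrac12(GX+XG).\tag{9}$$

**An identity.** We first show that, for every positive definite $A$,
$$\bar{\mathcal E}=\int_{\mathbb R}\sum_{i<j}w_{ij}(tx)(x_i-x_j)^2\,dt .\tag{10}$$
Let $p_i(h)=(\log A_h)_{ii}-h_i$. We have
$$\log A_h=\int_{\mathbb R}\bigl[(1+e^s)^{-1}I-G(h+s\mathbf 1)\bigr]ds,$$
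and the integrand and its derivatives decay exponentially in $|s|$, locally uniformly in $h$. So (9) gives $\partial_jp_i=-w_{ij}$ for $j\ne i$. Since $p(h+s\mathbf 1)=p(h)$, also $\partial_ip_i=\sum_{j\ne i}w_{ij}$.

Let $q(t)=\frac12\|\log A_{tx}\|_F^2-\frac12t^2\|x\|^2$. Then $q'(t)=\langle x,p(tx)\rangle$, and $q''$ is the integrand of (10). In particular $q$ is convex, so $q'(+\infty)=\lim q(t)/t$.

Order the indices so that $x_1\ge\dots\ge x_N$. For $t\ge0$, Weyl's monotonicity principle shows that the ordered eigenvalues of $A_{tx}$ are $e^{tx_i+\epsilon_i(t)}$ with bounded $\epsilon_i(t)$. Hence
$$q(t)/t=\sum_ix_i\epsilon_i(t)+O(1/t)=\int_0^1\sum_{i\in S_\tau}\epsilon_i(t)\,d\tau+O(1/t).$$
The elementary symmetric polynomial of degree $|S_\tau|$ in the eigenvalues equals the sum of the principal minors of that order. In both sums, the term indexed by $S_\tau$ dominates as $t\to\infty$. Therefore $\sum_{i\in S_\tau}\epsilon_i(t)\to\log|A[S_\tau]|$, and
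$$q'(+\infty)=\int_0^1\log|A[S_\tau]|\,d\tau .$$
Apply this to $\mathbf 1-x$ and use $\langle\mathbf 1,p\rangle=\log|A|$. This gives $\log|A|-q'(-\infty)=\int_0^1\log|A[S_\tau^c]|\,d\tau$, and (10) follows.

**Part (i).** Let $g(h)=\|G(h)[S,S^c]\|_F^2$. Applying (10) to $A_h$ and $x=\mathbf 1_S$ gives
$$\mathcal E(S)=\iint g(h+t\mathbf 1_S+s\mathbf 1)\,ds\,dt=\iint g(h+t\mathbf 1_S+s\mathbf 1_{S^c})\,ds\,dt .$$
By (9), the derivative of $G[S,S^c]$ along $\mathbf 1_S$ is $(G[S]-\frac12I)\,G[S,S^c]$. Since $0\preceq G\preceq I$, we get $g(h+t\mathbf 1_S)\ge e^{-|t|}g(h)$, and likewise for $S^c$. The first integral now gives (i). The second gives $g(h)\le\mathcal E(S)/4$.

**Decay.** By (9), $\partial_iG_{ij}^2=(2G_{ii}-1)G_{ij}^2$. Moreover, $(1+\kappa e^{h_i})^{-1}\le G_{ii}\le(1+e^{h_i})^{-1}$. Integrating, we find that moving $h_i$ from $0$ to $a$ multiplies $G_{ij}^2$ by at most $(1+\kappa)^2e^{-|a|}$. The same holds for $h_j$. If $S$ separates $i$ and $j$, then
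$$G(h)_{ij}^2\le\tfrac14(1+\kappa)^4e^{-|h_i|-|h_j|}\,\mathcal E(S).$$
Since $\int e^{-|a+s|-|s|}\,ds=(1+|a|)e^{-|a|}\le2e^{-|a|/2}$, it follows that
$$w_{ij}(h)\le\tfrac12(1+\kappa)^4e^{-|h_i-h_j|/2}\,\mathcal E(S).\tag{11}$$

**Part (ii).** A pair with $a=|x_i-x_j|>0$ is separated by some $S_\tau$ with $\mathcal E(S_\tau)\le\bar{\mathcal E}/a$. By (11), its contribution to (10) from $|t|a>\Lambda$ is at most $2(1+\kappa)^4e^{-\Lambda/2}\bar{\mathcal E}=\bar{\mathcal E}/N^2$. These contributions total at most $\bar{\mathcal E}/2$.

The remaining terms have $|t|\le2N\Lambda$ and $a\le\min(1,\Lambda/|t|)$. Hence $\mathbb E\,V(t)\ge\bar{\mathcal E}/(2\beta)$. By (i), $V(t)=\int_0^1\operatorname{cut}_{w(tx)}(S_\tau)\,d\tau\le\bar{\mathcal E}/2$ for all $t$. These two bounds give the stated probability. ∎

### A.6 A Single Cut

Call a set $c$-*balanced* if it and its complement have at least $cN$ elements. Let $\mathcal K_c$ be the convex set of vectors $d=(d_{ij})_{i<j}$ such that:

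- $d_{ij}=\frac14\|v_i-v_j\|^2$ for some unit vectors $v_i$;
- $d$ obeys the triangle inequalities;
- $\sum_{i<j}d_{ij}\ge c(1-c)N^2$.

This set contains the $0/1$ cut metric of every $c$-balanced set.

We use the structure theorem of Arora et al. (2009). There are $c',a>0$, depending only on $c$, such that from any $d\in\mathcal K_c$ one can find, in expected polynomial time, two sets of size at least $c'N$ at $d$-distance at least $\zeta=a/\sqrt{\log N}$. Rounding such metrics through an embedding in the line is also the approach of Chen et al. (2023) to polymatroidal cut functions.

**Lemma 4 (Balanced cut).** *Fix $c\in(0,1/3]$. Given $I\preceq A\preceq\kappa I$ with $N\ge2$, one can find in expected polynomial time a $c'$-balanced set $S$ such that $\mathcal E(S)\le\alpha\,\mathcal E(S^\star)$ for every $c$-balanced $S^\star$. Here $\alpha=O_c(\log(\kappa N)(\log N)^{3/2})$.*

*Proof.* We may assume $c'\le c$. For $N<10$, enumerate all sets. Otherwise start from $d\equiv\frac12$, an interior point of $\mathcal K_c$, and repeat the following round.

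Find the two separated sets $U$ and $W$, and give index $i$ the value $\min(1,d(i,U)/\zeta)$. Close every gap shorter than $1/(2N)$ between consecutive values. This removes a total length below $1/2$. Rescale the values to $[0,1]$ and call the result $x$. Then $x$ meets the hypothesis of Lemma 3(ii), and $|x_i-x_j|\le2d_{ij}/\zeta$. Every $S_\tau$ with $0\le\tau<1$ separates $U$ from $W$, so it is $c'$-balanced. Record these sets, and stop if $\bar{\mathcal E}=0$.

Otherwise sample $t$ until $V(t)\ge\bar{\mathcal E}/(4\beta)$, and set
$$g_{ij}=w_{ij}(tx)\,\mathbf 1\{x_i\ne x_j\}/V(t).$$
Replace $d$ by a point of $\mathcal K_c$ within distance $\zeta^2/(256N^3)$ of the Euclidean projection of $d-\zeta g/(16N^2)$ onto $\mathcal K_c$. Semidefinite programming finds such a point in polynomial time.

To analyse a round, put $\alpha=8\beta/\zeta$. Let $S^\star$ be an optimal $c$-balanced set, with cut metric $d^\star$. Since $\sum_{i<j} g_{ij}|x_i-x_j|=1$, we have $\|g\|_2\le2N$ and $\langle g,d\rangle\ge\zeta/2$. Suppose every set recorded in this round has gap above $\alpha\mathcal E(S^\star)$. Then Lemma 3(i) gives
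$$\langle g,d^\star\rangle\le2\beta\,\mathcal E(S^\star)/\bar{\mathcal E}\le\zeta/4 .$$
An exact projected step would reduce $\|d-d^\star\|_2^2$ by at least $\zeta^2/(64N^2)$. The approximate projection loses at most half of this reduction. Initially $\|d-d^\star\|_2^2\le N^2/2$, so the supposition fails in one of the first $64N^4/\zeta^2+1$ rounds. Return the best recorded set. ∎

### A.7 Proof of Theorem 2

We track the recursion with the S-divergence
$$\delta^2(A,T)=\log\Bigl|\frac{A+T}2\Bigr|-\tfrac12\log|AT|=\sum_i\phi(\mu_i),\qquad\phi(\mu)=\log\frac{1+\mu}{2\sqrt\mu},$$
where the $\mu_i$ are the eigenvalues of $T^{-1}A$. It is invariant under congruence, and its square root $\delta$ is a metric on positive definite matrices (Sra, 2016).

**Lemma 5 (Conditioning).** *For $A,T\succ0$ and a set $S$, let*
$$Z=\delta^2(A,T)-\delta^2(A[S],T[S])-\delta^2(A/S,T/S).$$
*Then $Z\ge0$. If $T[S,S^c]=0$, then $Z\le\mathcal E_A(S)\le4\delta^2(A,T)$.*

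*Proof.* The Schur determinant formula gives
$$Z=\log|(A+T)/S|-\log|A/S+T/S|.$$
The quadratic form of a Schur complement is a partial minimum of the original form. Hence $(A+T)/S\succeq A/S+T/S$, and $Z\ge0$.

Now let $T[S,S^c]=0$, and put $Y=A[S^c]-A/S\succeq0$. Since $(A+T)/S\preceq A/S+T/S+Y$,
$$Z\le\log|I+Y^{1/2}(A/S+T/S)^{-1}Y^{1/2}|\le\log|I+Y^{1/2}(A/S)^{-1}Y^{1/2}|=\mathcal E_A(S).$$
Finally, let $\Sigma$ be diagonal with entries $1$ on $S$ and $-1$ elsewhere. Then $\mathcal E_A(S)=\delta^2(A,\Sigma A\Sigma)$ and $\Sigma T\Sigma=T$. The triangle inequality gives $\delta(A,\Sigma A\Sigma)\le2\delta(A,T)$. ∎

**The recursion.** Principal submatrices and Schur complements keep the spectrum in $[1,\kappa]$, so Lemma 4 applies at every node. All cuts are $c'$-balanced. The tree therefore has depth $H=O_\varepsilon(\log2B)$ and $O_\varepsilon(B)$ leaves, which gives the running time.

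Let $\mathcal P^\star$ be the partition of $T^\star$. Pass $T^\star$ down the tree by the same operations as $A$, obtaining a matrix $T_U^\star$ at each node. This matrix is block diagonal for the restriction of $\mathcal P^\star$ to $U$. Since $Z\ge0$, the numbers $\delta^2(A_U,T_U^\star)$ at any one depth sum to at most $\delta^2(A,T^\star)$.

At a node that is split, each restricted block has fewer than $|U|/(1+\varepsilon)$ elements. Some union of these blocks is therefore $\varepsilon/(1+\varepsilon)$-balanced. Indeed, take a block of size at least $|U|/3$ if there is one, and otherwise add blocks until that size is reached. By Lemmas 4 and 5, the chosen cut has gap at most $4\alpha\,\delta^2(A_U,T_U^\star)$.

Now apply $Z\le\mathcal E_A(S)$ recursively to the output $T$. The divergence vanishes at the leaves, so $\delta^2(A,T)$ is at most the sum of the gaps of all chosen cuts. Thus
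$$\delta^2(A,T)\le4\alpha H\,\delta^2(A,T^\star).\tag{12}$$

**The correction.** The eigenvalues of $(T+R)^{-1}A$ are $\mu_i$ when $\mu_i\le3$, and $1$ otherwise. The function $8\phi(\mu)-(\mu-1-\log\mu)$ vanishes at $1$ and has derivative
$$\frac{(\mu-1)(3-\mu)}{\mu(1+\mu)}.$$
It is therefore nonnegative on $(0,3]$. For $\mu>3$ we have $8\phi(\mu)>8\phi(3)>1$. Hence
$$\operatorname{St}(A,T+R)+\operatorname{rank}R\le8\,\delta^2(A,T).\tag{13}$$

**The competitor.** Let $r=\operatorname{rank}R^\star$. Let $\mu_i^\star$ and $\lambda_i$ be the decreasing eigenvalues of $(T^\star)^{-1}A$ and $(T^\star+R^\star)^{-1}A$. The difference $(T^\star)^{-1}-(T^\star+R^\star)^{-1}$ is positive semidefinite of rank $r$. Weyl's inequalities therefore give $\lambda_i\le\mu_i^\star\le\kappa$, and $\mu_i^\star\le\lambda_{i-r}$ for $i>r$.

The function $\phi$ decreases on $(0,1]$ and increases on $[1,\infty)$. We bound $\phi(\mu_i^\star)$ in three cases:

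- if $\mu_i^\star<1$, by $\phi(\lambda_i)$, where $\lambda_i<1$;
- if $\mu_i^\star\ge1$ and $i>r$, by $\phi(\lambda_{i-r})$, where $\lambda_{i-r}\ge1$;
- otherwise, by $\phi(\kappa)\le\frac12\log\kappa$.

No $\lambda_i$ is used twice, and $\phi(\lambda)\le\frac12(\lambda-1-\log\lambda)$. Therefore
$$\delta^2(A,T^\star)\le\tfrac12\bigl[\operatorname{St}(A,T^\star+R^\star)+r\log\kappa\bigr].\tag{14}$$
Equations (12)–(14) prove (2). Taking $R^\star=0$ and $T^\star=A_{\mathcal P^\star}$ for an optimal partition gives the bound $\Xi\,\mathcal E^\star$.

**Without the correction.** The gap $\mathcal E_A(S)$ is twice the mutual information between the coordinates $S$ and $S^c$ of a Gaussian vector with covariance $A$. The chain rule and monotonicity of mutual information give $\mathcal E(\mathcal P)\le\sum_{S\in\mathcal P}\mathcal E_A(S)$. By Lemma 5, each of these $O_\varepsilon(B)$ terms is at most $4\delta^2(A,T)$. Equations (12) and (14) then give $\mathcal E(\mathcal P)\le\Xi B\,\mathcal E^\star$. ∎
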